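\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\quad}

\title{\bf Differentiability versus Uniqueness for Stochastic Recursive Control with Quadratic Control Cost:\\ A Dimension-Dependent H\"older Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic recursive control problems in $\R^n$ where the control is added to the drift at quadratic cost and ranges over a sufficiently large convex set. The data have bounded Lipschitz derivatives, and the uncontrolled noise may be degenerate. Without noise, differentiability of the value function at the initial state forces the optimal control to be unique. We show that this fails with degenerate noise, and we find how much regularity is needed instead. If the value function is $C^{1,\alpha}$ at the initial state with $\alpha>1-1/(2\pi n)$, there is at most one optimal control. For all large $n$, there is a problem with exactly two optimal controls whose value function is $C^{1,1-C_0/n}$ at the initial state, where $C_0$ is an absolute constant.
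\end{abstract}

\section{INTRODUCTION}

In deterministic control, the maximum principle (MP) and the dynamic programming principle (DPP) together give a uniqueness theorem. If the value function $V(t,\cdot)$ is differentiable at the initial state $x$, its gradient prescribes the initial value of the adjoint variable. When the Hamiltonian is regular, the state and the adjoint variable then solve a well-posed Cauchy problem, so only one optimal trajectory leaves $x$. See Cannarsa and Sinestrari \cite[Chapters 6 and 7]{CS04}. Cannarsa, Frankowska and Scarinci \cite{CFS} studied how the regularity of $V$ at $x$ propagates along that trajectory.

For stochastic recursive problems, the cost is defined by a {\it backward stochastic differential equation} (BSDE) and the MP involves an adjoint triple $(p,q,k)$. Nie, Shi and Wu \cite{NSW16} proved that along an optimal state $\bar X$,
\begin{equation}\label{incl}
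D_x^{1,-}V(s,\bar X(s))\subset\{p(s)q^{-1}(s)\}\subset D_x^{1,+}V(s,\bar X(s)),
\end{equation}
where $D_x^{1,-}$ and $D_x^{1,+}$ are the first-order sub- and super-jets. In their example of strict inclusion, every control is optimal. This suggests the following question.

\begin{quote}
{\it If both inclusions in (\ref{incl}) are equalities and the control cost is quadratic, must the optimal control be unique?}
\end{quote}

With regular data and uniformly nondegenerate noise, uniqueness follows from the classical solvability of the {\it Hamilton-Jacobi-Bellman} (HJB) equation (see Fleming and Rishel \cite{FR75}). With degenerate noise, $V$ need not be smooth. The deterministic argument is also unavailable, because the adjoint equation contains the unknown integrand $k$ and cannot be solved forward in time.

Later work extended (\ref{incl}) to second-order jets and non-convex control domains \cite{NSW17} and to risk-sensitive costs \cite{DS26}. Federico, Ferrari and Rosestolato \cite{FFR} proved differentiability in the directions of the noise for degenerate stationary problems. The closest uniqueness result we know is due to Cardaliaguet and Souganidis \cite{CS22}. For mean field control without common noise, they show that the optimality system is determined by its initial data, and they note that they know no counterpart with common noise. To our knowledge, the question above has not been answered even in finite dimension.

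We answer it for problems in which the control is added to the drift, under (H1) and (H2) below. The answer is no, and the regularity which restores uniqueness depends on the state dimension $n$. Let $\alpha_n$ be the infimum of the exponents $\alpha\in(0,1]$ such that, for every such problem in $\R^n$, there is at most one optimal control whenever $V(t,\cdot)$ is $C^{1,\alpha}$ at the single point $x$. We prove that
\begin{equation}\label{thr}
1-\frac{C_0}{n}\le\alpha_n\le1-\frac1{2\pi n},
\end{equation}
where $C_0$ is an absolute constant. The upper bound holds for all $n$ and the lower bound for $n\ge9C_0$. The examples use one scalar Brownian motion, and their data are of class $C^m$ once $n\ge C_0(m+1)^2$. We also show that two optimal controls which agree on an initial time interval agree up to the terminal time.

Section 2 formulates the problem and collects what we need from the MP and the DPP. Section 3 proves the two bounds in (\ref{thr}). Section 4 lists what remains open.

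\section{Problem Statement and Preliminaries}

Let $0\le t<T$, and let $W$ be a $d$-dimensional Brownian motion on $[t,T]$ with augmented natural filtration $\{\mathcal F_s\}$. An admissible control is a progressively measurable process with values in $\mathbf U\subset\R^n$. Controls which agree $ds\times d\mathbf P$-a.e.\ are identified. For $x\in\R^n$, consider
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=[b(s,X(s))+u(s)]ds+\sigma(s,X(s))dW(s),\\
-dY(s)&=\big[f(s,X(s),Y(s),Z(s))-\tfrac12|u(s)|^2\big]ds-Z(s)dW(s),\\
X(t)&=x,\qquad Y(T)=\phi(X(T)),
\end{aligned}\right.
\end{equation}
and set $J(t,x;u):=-Y(t)$. No rank condition is imposed on $\sigma$.

\head{(H1)} $b,\sigma,f,\phi$ are uniformly continuous and are differentiable in $(x,y,z)$. These derivatives are bounded, continuous, and Lipschitz in $(x,y,z)$ uniformly in $s$.

\medskip
The control cancels when two solutions with the same control are subtracted. Hence there is a number $L$ such that $J(t,\cdot\,;u)$ is $L$-Lipschitz for all $t$ and all bounded $u$. We fix such an $L$.

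\head{(H2)} $\mathbf U$ is compact and convex, and contains $\{|u|\le L\}$.

\head{Problem (Q).} Given $(t,x)$, find an admissible control attaining $V(t,x):=\inf_uJ(t,x;u)$.

\medskip
This is a special case of the problem in \cite{NSW16}. Its HJB equation is
\begin{equation}\label{hjb}
-v_t-\tfrac12{\rm tr}(\sigma\sigma^\top v_{xx})-\ip b{v_x}+f(t,x,-v,-\sigma^\top v_x)+\sup_{u\in\mathbf U}\big\{-\ip u{v_x}-\tfrac12|u|^2\big\}=0,
\end{equation}
with $v(T,\cdot)=-\phi$. The first proposition is due to Peng \cite{Peng92,Peng97}.

\head{Proposition 2.1}{\it Let (H1), (H2) hold. Then $V$ is the unique continuous viscosity solution of (\ref{hjb}) with linear growth. For any admissible control and $t\le s\le s'\le T$, the BSDE in (\ref{state}) with terminal value $-V(s',X(s'))$ at time $s'$ has value at most $-V(s,X(s))$ at time $s$. For an optimal control, $Y(s)=-V(s,X(s))$.}

\head{Remark 2.1} The inequality remains true for $s=t$ and a stopping time $s'$. This follows by backward induction if $s'$ takes finitely many values, and then by continuity. Also, a test function touching $V$ has spatial gradient of norm at most $L$, and for such gradients the supremum in (\ref{hjb}) equals $\frac12|v_x|^2$. So $V$ does not change when $\mathbf U$ is enlarged, and the inequality holds for every bounded control.

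\medskip
For an admissible control $\bar u$ with state $(\bar X,\bar Y,\bar Z)$, a bar denotes evaluation along this state. The adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
-dp&=\Big[\bar b_x^\top p-\bar f_xq+\sum_j(\bar\sigma^j_x)^\top k^j\Big]ds-k\,dW,&p(T)&=-\phi_x(\bar X(T))q(T),\\
dq&=\bar f_yq\,ds+\bar f_zq\,dW,&q(t)&=1.
\end{aligned}\right.
\end{equation}
Its solution has moments of all orders, bounded uniformly in $(t,x,\bar u)$, and $q>0$. We write $P:=p/q$.

Recall that $a\in D_x^{1,+}V(s,x)$ means $V(s,x+h)\le V(s,x)+\ip ah+o(|h|)$, and that $D_x^{1,-}$ is defined by the reverse inequality. The first statement below is the MP of Peng \cite{Peng93}. The second is \cite[Theorem 3.1]{NSW16}.

\head{Proposition 2.2}{\it Let (H1), (H2) hold and let $\bar u$ be optimal. Then $\ip{p+q\bar u}{u-\bar u}\ge0$ for all $u\in\mathbf U$, $ds\times d\mathbf P$-a.e. For each $s\in[t,T]$, (\ref{incl}) holds a.s.}

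\medskip
In particular $|P|\le L$, so (H2) gives
\begin{equation}\label{mp}
\bar u=-P .
\end{equation}
We always use this continuous version of an optimal control.

We also need the duality computation of \cite{NSW16}, with the control perturbed as well as the initial state. Let $\bar u$ be admissible, $v$ a bounded progressive process and $\tau\le T$ a stopping time. Let $X$ start from $x+h_0$ with control $\bar u+v$. Let $(Y,Z)$ solve the corresponding BSDE on $[t,\tau]$, with a terminal value having all moments. Put $\hat X=X-\bar X$, and similarly $\hat Y,\hat Z$. It\^o's formula and (\ref{adj}) give
\begin{equation}\label{dual}
\E\big[(q\hat Y+\ip p{\hat X})(\tau)\big]=\hat Y(t)+\ip{p(t)}{h_0}+\E\int_t^\tau\big[\ip{p+q\bar u}v+\tfrac12q|v|^2+\varepsilon\big]ds .
\end{equation}
Here $\varepsilon$ collects the Taylor remainders of $b,\sigma,f$, so that
\begin{equation}\label{rem}
|\varepsilon|\le C(|p|+|k|+q)|\hat X|^2+Cq(|\hat Y|^2+|\hat Z|^2).
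\end{equation}

Take $v=0$, $\tau=T$ and $Y(T)=\phi(X(T))$. The standard fourth-moment estimates yield
$$|J(t,x+h_0;\bar u)-J(t,x;\bar u)-\ip{p(t)}{h_0}|\le C|h_0|^2$$
uniformly in $(t,x,\bar u)$. Hence $V(s,\cdot)-C|\cdot|^2$ is concave for every $s$ (compare Buckdahn, Huang and Li \cite{BHL}). For an optimal $\bar u$, define
$$D_s(h):=V(s,\bar X(s))+\ip{P(s)}h-V(s,\bar X(s)+h).$$
This function is $2L$-Lipschitz in $h$. By semiconcavity, (\ref{incl}) and continuity in $s$, almost surely
\begin{equation}\label{low}
D_s(h)\ge-C|h|^2\quad\mbox{for all }s\in[t,T],\ h\in\R^n.
\end{equation}

\section{Main Result}

Let $\alpha\in(0,1]$. We say that $V(t,\cdot)$ is {\it $C^{1,\alpha}$ at $x$} if it is differentiable at $x$ and
$$V(t,x+h)=V(t,x)+\ip{V_x(t,x)}h+O(|h|^{1+\alpha})\quad\mbox{as }h\to0.$$
Differentiability at other points is not required.

\head{Theorem 3.1}{\it Let (H1), (H2) hold, and let $\bar u,u'$ be optimal for Problem (Q) at $(t,x)$. Then $\bar u=u'$ in each of the following cases:

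(a) $V(t,\cdot)$ is $C^{1,\alpha}$ at $x$ for some $\alpha>1-\frac1{2\pi n}$;

(b) $\bar u=u'$ up to a stopping time which is a.s.\ larger than $t$.}

\head{Theorem 3.2}{\it There is an absolute constant $C_0$ with the following property. Let $m\ge2$ and $n\ge C_0(m+1)^2$ be integers. Then there is a problem in $\R^n$ satisfying (H1), (H2), with $d=1$, $b=0$, $\sigma\in C_b^m([0,T]\times\R^n)$, and $f=f(x)$, $\phi$ in $C_b^\infty(\R^n)$, such that:

(i) $|V(0,x)|=O(|x|^{2-C_0/n})$ as $x\to0$, so $V(0,\cdot)$ is $C^{1,1-C_0/n}$ at $0$;

(ii) there are exactly two optimal controls at $(0,0)$, and both have $p(0)=0$;

(iii) for both controls and each $s\in[0,T]$, the two inclusions in (\ref{incl}) are a.s.\ equalities.}

\medskip
Together these theorems give (\ref{thr}).

\subsection{Uniqueness above the threshold}

Fix an optimal $\bar u$. Let $\Psi$ be the invertible matrix process solving
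$$d\Psi=\bar b_x\Psi\,ds+\sum_j\bar\sigma_x^j\Psi\,dW^j,\qquad\Psi(t)=I.$$
Matrix norms are operator norms. For $K>1$, let $T_K$ be the first time at which one of $q,q^{-1},|\Psi|,|\Psi^{-1}|$ reaches $K$, capped at $T$. Almost surely, $T_K=T$ for large $K$.

\head{Lemma 3.1}{\it Let $\tau\le T_K$ be a stopping time and $0<\rho\le1$. Let $h_0\in\R^n$ and let $v$ be progressive, with $|h_0|+\int_t^\tau|v|ds\le\rho$ a.s. Put $h(s)=\Psi(s)\big(h_0+\int_t^s\Psi^{-1}v\,dr\big)$. Then
\begin{equation}\label{key}
\E\big[q(\tau)D_\tau(h(\tau))\big]\le D_t(h_0)+\big(\tfrac12+C_K\sqrt\rho\big)\E\int_t^\tau q|v|^2ds+C_K\rho^2 .
\end{equation}}

{\it Proof.}\quad By truncation and dominated convergence, we may assume that $v$ is bounded. Suppose first that $\int_t^\tau|v|^2ds\le\sqrt\rho$ a.s. Use (\ref{dual}) with $Y(\tau)=-V(\tau,X(\tau))$. Its left side is then $\E[q(\tau)D_\tau(\hat X(\tau))]$. On its right side, $p+q\bar u=0$ by (\ref{mp}), and $\hat Y(t)+\ip{p(t)}{h_0}\le D_t(h_0)$ by Remark 2.1.

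The standard SDE and BSDE estimates on $[t,\tau]$ give
$$\E\sup|\hat X|^4+\E\sup|\hat X-h|^2\le C\rho^4,$$
$$\E\int_t^\tau(|\hat Y|^2+|\hat Z|^2)ds\le C\rho^2+C\E\Big(\int_t^\tau|v|^2ds\Big)^2\le C\rho^2+C\sqrt\rho\,\E\int_t^\tau|v|^2ds .$$
Since $K^{-1}\le q\le K$ and $D_\tau$ is Lipschitz, (\ref{key}) follows from (\ref{rem}).

In general, switch $v$ off when $\int_t^s|v|^2dr$ reaches $\sqrt\rho$. This changes $h(\tau)$ by at most $K^2\rho$, on an event of probability at most $\rho^{-1/2}\E\int_t^\tau|v|^2ds$. The resulting error is absorbed by enlarging $C_K$.\quad$\Box$

\medskip
{\it Proof of Theorem 3.1.}\quad Suppose that $u'\ne\bar u$. We measure the mean speed $F(r)$ at which the two states separate at scale $r$, and obtain incompatible bounds on $\int dr/F$.

{\it Step 1. A lower bound for $D$.} Primes refer to $u'$. Put $\xi=X'-\bar X$ and $\mu=u'-\bar u=P-P'$. By definition,
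$$D_s(h)=D_s(\xi(s))+D'_s(h-\xi(s))+\ip{\mu(s)}{h-\xi(s)}.$$
Apply this identity to whichever of $\pm h$ has nonnegative inner product with $\mu(s)$, and use (\ref{low}) for the remaining terms. We get
$$D_s(h)+D_s(-h)\ge|\ip{\mu(s)}h|-|\mu(s)||\xi(s)|-C(|h|^2+|\xi(s)|^2).$$

Let $d\theta$ be the uniform probability on the unit sphere, and let $\kappa=\int|\theta_1|d\theta$. For a standard Gaussian vector $G$ we have $\sqrt{2/\pi}=\kappa\,\E|G|\le\kappa\sqrt n$, so $4/\kappa^2\le2\pi n$. For every invertible matrix $Q$ and $\rho>0$, averaging gives
\begin{equation}\label{avg}
\int D_s(\rho Q\theta)d\theta\ge\frac12|\mu(s)|\Big(\frac{\kappa\rho}{|Q^{-1}|}-|\xi(s)|\Big)-C\big(\rho^2|Q|^2+|\xi(s)|^2\big).
\end{equation}

{\it Step 2. The mean speed of separation.} Set
$$R(s)=\int_t^s|\mu|dr,\qquad\zeta=\inf\{s:R(s)>0\}\wedge T.$$
Then $\mathbf P(\zeta<T)>0$. Choose $K$ and a deterministic $s_0$ so that
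$$A=\{s_0\le\zeta<T_K\}\in\mathcal F_\zeta$$
has positive probability, with $s_0=t$ in case (a) and $s_0>t$ in case (b).

The difference $\xi$ solves a linear SDE with bounded coefficients and forcing $\mu\,ds$. If $\Phi$ is its fundamental matrix, then $\xi(s)=\Phi(s)\int_t^s\Phi^{-1}\mu\,dr$. Fix $\lambda>1$. Let $\zeta'$ be the first time after $\zeta$ at which one of $\Psi(s)\Psi(\zeta)^{-1}$, $\Phi(s)\Phi(\zeta)^{-1}$ and their inverses has norm $\lambda$, capped at $T_K$. On $A$ we have $\zeta'>\zeta$, and therefore $R(\zeta')>0$. For $r>0$ define
$$\tau(r)=\inf\{s:R(s)\ge r\}\wedge\zeta',\qquad A_r=A\cap\{R(\zeta')\ge r\},\qquad F(r)=\E\big[1_{A_r}(q|\mu|)(\tau(r))\big].$$
The function $F$ is bounded, and $|\xi(\tau(r))|\le\lambda^2r$ on $A_r$.

For any nonnegative measurable process $g$, the substitution $r=R(s)$ gives
\begin{equation}\label{cv}
\E\Big[1_A\int_t^{\zeta'}g|\mu|ds\Big]=\int_0^\infty\E\big[1_{A_r}g(\tau(r))\big]dr .
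\end{equation}
Take $g=1/(q|\mu|)$, with $\infty\cdot0=0$. Then $\tilde F(r):=\E[1_{A_r}g(\tau(r))]$ has integral at most $KT$. By the Cauchy-Schwarz inequality, $\mathbf P(A_r)^2\le F(r)\tilde F(r)$ for a.e.\ $r$. Since $\mathbf P(A_r)\to\mathbf P(A)>0$ as $r\to0$, we conclude that for small $r$,
\begin{equation}\label{ell}
0<\ell(r):=\int_0^r\frac{dr'}{F(r')}<\infty .
\end{equation}
In the rest of the proof $r$ is small, and constants do not depend on $r$ or $\theta$.

{\it Step 3. An upper bound for $\ell$.} Let $\rho=2\lambda^3r/\kappa$. For a unit vector $\theta$, take $h_0=0$ and
$$v(s)=1_A1_{\{\zeta<s\le\tau(r)\}}\frac{\rho}{\ell(r)}\frac{|\mu(s)|}{F(R(s))}\Psi(s)\Psi(\zeta)^{-1}\theta,$$
with $v=0$ where $F(R(s))=0$. Then $\int|v|ds\le\lambda\rho$ and $|h(\tau(r))|\le\lambda\rho$. On $A_r$ we have $h(\tau(r))=\rho\Psi(\tau(r))\Psi(\zeta)^{-1}\theta$. By (\ref{cv}),
$$\E\int_t^{\tau(r)}q|v|^2ds\le\frac{\lambda^2\rho^2}{\ell(r)}.$$
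Apply Lemma 3.1 at $\tau(r)$ and average in $\theta$. Using (\ref{avg}) on $A_r$ and (\ref{low}) on its complement, we obtain
$$\frac12\lambda^2rF(r)\le\Big(\frac12+C\sqrt r\Big)\frac{4\lambda^8r^2}{\kappa^2\ell(r)}+Cr^2 .$$
Hence $\limsup_{r\to0}F(r)\ell(r)/r\le2\pi n\lambda^6$.

Given $0<\beta<1/(2\pi n)$, choose $\lambda$ so that $2\pi n\lambda^6<1/\beta$. Then $\ell'/\ell\ge\beta/r$ for a.e.\ small $r$, and so
\begin{equation}\label{up}
\ell(r)\le Cr^\beta .
\end{equation}

{\it Step 4. Conclusion.} Now let $\rho=2K\lambda^2r/\kappa$.

In case (a) we may assume $\alpha<1$, and we take $\beta>1-\alpha$ in Step 3. By (\ref{incl}), $P(t)=V_x(t,x)$, so $D_t(h)\le C|h|^{1+\alpha}$ for small $h$. Apply Lemma 3.1 at $\tau(r)$ with $v=0$ and $h_0=\rho\theta$, so that $h=\rho\Psi\theta$. Averaging as before gives $rF(r)\le Cr^{1+\alpha}$. Thus $\ell(r)\ge cr^{1-\alpha}$ with $c>0$, which contradicts (\ref{up}).

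In case (b), take $h_0=0$, and let $v=\rho\Psi\theta/(s_0-t)$ on $[t,s_0\wedge\tau(r)]$ and $v=0$ afterwards. On $A_r$ we again have $h(\tau(r))=\rho\Psi(\tau(r))\theta$, while the right side of (\ref{key}) is $O(r^2)$. Thus $F(r)\le Cr$, which contradicts (\ref{ell}).\quad$\Box$

\subsection{Two optimal controls below the threshold}

In the example, the two functions $\pm\ip{x_1}{x_2}$ solve the differential equation (\ref{hjb}) near the origin, where their gradients agree. Each suggests a feedback control. We arrange the noise so that it never pays to postpone the choice between them. It arrives in short bursts accumulating at time $0$, a device familiar from Tsirelson's equation \cite{Ts75}. Each burst is almost orthogonal to the earlier ones and is spread over many directions.

\medskip
{\it Proof of Theorem 3.2.}\quad The parameters are integers $N\ge5$ and $\nu\ge1$, and positive numbers $T\le1/200$, $\beta\le(m+1)^{-2}$ and $\delta\le1$. In this proof, $C$ denotes absolute constants, independent of all parameters. Constants $C'$ may depend on the parameters, but not on $j$, the initial state or the control.

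{\it Step 1. The data.} Regard $H=(\mathbf C^\nu)^N$ as a real Euclidean space with $N$ blocks, indexed modulo $N$. Let $\Pi_j$ be the projection on block $j$. The state is $x=(x_1,x_2,x_3)\in H\times H\times\R$. For $j\ge0$ put
$$s_j=T2^{-\beta j},\quad\tau_j=s_j-s_{j+1},\quad t_j=s_j-\tau_j/N,\quad I_j=[t_j,s_j],\quad Q_j=[s_{j+1},t_j],$$
$$\delta_j=\delta2^{-j},\qquad\gamma_j=2^{-(m+1)\beta j},\qquad w_j=\tau_j\delta_j^2 .$$
Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For $s\in I_j$ and $y\in\R$, define
$$\gamma(s)=\frac{\gamma_j}{|I_j|^{1/2}}\chi\Big(\frac{s-t_j}{|I_j|}\Big),\qquad
e_j(s,y)=\frac1{\sqrt\nu}\bigg(\exp\Big\{\frac{{\rm i}2^ly}{\gamma_j}-\frac{4^l}{2\gamma_j^2}\int_s^{s_j}\gamma^2dr\Big\}\bigg)_{l=1}^\nu,$$
where $e_j$ is placed in block $j$. Then $\partial_se_j+\frac12\gamma^2\partial_y^2e_j=0$, and
$$|e_j|\le1,\qquad|e_j(s_j,\cdot)|=1,\qquad|e_j(t_j,\cdot)|\le e^{-2}.$$
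Let $S=\delta_j\gamma\,\partial_ye_j$ on $I_j$. Outside $\bigcup_jI_j$, let $S$ and $\gamma$ vanish. Define
$$\sigma(s,x)=(0,\ S(s,x_3),\ \gamma(s)).$$

This function is smooth for $s>0$. On $I_j$, for $a+c\le m$,
$$|\partial_s^a\gamma|\le C'\gamma_j\tau_j^{-a-1/2},\qquad|\partial_s^a\partial_y^cS|\le C'\delta_j\tau_j^{-a-1/2}\gamma_j^{-c}.$$
Both bounds tend to $0$ as $j\to\infty$, because $\tau_j=\tau_02^{-\beta j}$ and $\beta(m+1)^2\le1$. So $\sigma\in C_b^m$. The parameter $\delta$ is chosen last, so small that
\begin{equation}\label{small}
|\partial_yS|\le1,\qquad\sum_j\delta_j\big(2+100\cdot2^\nu\tau_j/\gamma_j\big)\le1 .
\end{equation}

Let $\varphi:H\times H\to[0,1]$ be smooth, equal to $1$ on the ball of radius $3$ and to $0$ outside the ball of radius $4$, with $|\nabla\varphi|\le2$. Let $\psi:\R\to\R$ be smooth, with $0\le\psi(z)\le|z|$, $|\psi'|\le2$, and $\psi(z)=|z|$ for $|z|\ge w_0/64$. Set
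$$f(x)=-\tfrac12\varphi(x_1,x_2)(|x_1|^2+|x_2|^2),\qquad\phi(x)=\varphi(x_1,x_2)\psi(\ip{x_1}{x_2}).$$
The Lipschitz constants of $\sigma,f,\phi$ in $x$ are at most $1,20,24$. Hence (H1), (H2) hold with $L=100$ and $\mathbf U=\{|u|\le100\}$.

From now on $t=0$ and $|x|\le1$. For any admissible control and $s\in I_j$, It\^o's formula gives
\begin{equation}\label{ito}
\int_{t_j}^sS(r,X_3)dW=\delta_j\Big[e_j(s,X_3(s))-e_j(t_j,X_3(t_j))-\int_{t_j}^s\partial_ye_j(r,X_3)u_3\,dr\Big].
\end{equation}
By (\ref{small}), $|(X_1,X_2)|\le1+100T+1\le3$. So $\varphi=1$ along every admissible state.

{\it Step 2. The driving martingale.} Put
$$B(s)=x_3+\int_0^s\gamma\,dW,\qquad M(s)=\int_0^sS(r,B)dW,\qquad\Delta_j=M(s_j)-M(t_j).$$
The process $M$ is constant on $Q_j$. By (\ref{ito}) with $u_3=0$, on $I_j$ it moves only in block $j$, its oscillation is at most $2\delta_j$, and $|\Delta_j|\ge(1-e^{-2})\delta_j$. It follows that, almost surely,
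\begin{equation}\label{M}
|M|\le4\delta_j\ \mbox{ on }[0,s_j],\qquad|\Pi_jM|\le4\delta_{j+N}\ \mbox{ on }[0,t_j],\qquad|M|\ge\tfrac38\delta_j\ \mbox{ on }Q_j .
\end{equation}
The last bound holds because $|\Pi_{j+1}M|\ge\delta_{j+1}\big(1-e^{-2}-2/(2^N-1)\big)$ on $Q_j$.

We also have
\begin{equation}\label{four}
\E\big[\ip h{\Delta_j}^4\,\big|\,\mathcal F_{t_j}\big]\le C\nu^{-2}\delta_j^4|h|^4,\qquad h\in H.
\end{equation}
Indeed, $\Delta_j$ is $\delta_je_j(s_j,B(s_j))$ minus its conditional mean. Given $\mathcal F_{t_j}$, the variable $B(s_j)/\gamma_j$ is Gaussian with variance $1$, so modulo $2\pi$ its density is at most $C$. Now (\ref{four}) follows from the classical lacunary estimate
$$\frac1{2\pi}\int_0^{2\pi}\Big|\sum_lc_le^{{\rm i}2^ly}\Big|^4dy\le2\Big(\sum_l|c_l|^2\Big)^2,$$
which holds because $2^l+2^{l'}$ determines $\{l,l'\}$.

Finally, for an adapted absolutely continuous process $h$, integration by parts gives
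\begin{equation}\label{parts}
\Big|\int_{I_j}\ip h{dM}\Big|\le|\ip{h(t_j)}{\Delta_j}|+2\delta_j\int_{I_j}|\dot h|ds .
\end{equation}

{\it Step 3. Decomposition of the cost.} Fix an admissible control $u$, and let $\Theta=\ip{X_1}{X_2}$. Let $\eta(T)\in\{-1,1\}$ be the sign of $\Theta(T)$, taken to be $1$ at zero. Let $\eta(s)=\E[\eta(T)|\mathcal F_s]$, which is a continuous martingale. Define
$$a=(u_1-\eta X_2,\ u_2-\eta X_1,\ u_3),\qquad\mathcal E=\E\int_0^T|a|^2ds,$$
$$v_j=\E[1-\eta(t_j)^2],\qquad\mathcal L=\sum_jw_jv_j .$$
Here $\mathcal L$ measures how long the final sign stays undecided. We have
\begin{equation}\label{dTheta}
d\Theta=\big(\ip{u_1}{X_2}+\ip{u_2}{X_1}\big)ds+\ip{X_1}{S(s,X_3)}dW .
\end{equation}
Since $\phi(X(T))\le\eta(T)\Theta(T)$, completing squares yields
\begin{equation}\label{cost}
J(0,x;u)\ge-|x|^2+\frac12\mathcal E+\frac12\E\int_0^T(1-\eta^2)|X_2|^2ds-\Gamma,
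\end{equation}
where
$$\Gamma=\E\Big[\eta(T)\int_0^T\ip{X_1}{S(s,X_3)}dW\Big].$$

We compare $X$ with the solution of
\begin{equation}\label{circ}
X_1^\circ(s)=\int_0^s\eta X_2^\circ dr,\qquad X_2^\circ(s)=M(s)+\int_0^s\eta X_1^\circ dr .
\end{equation}
Gronwall's inequality gives $|X_1^\circ(s)|+|X_2^\circ(s)-M(s)|\le3\int_0^s|M|dr$. The same bound holds in each block, since $\eta$ is scalar. By (\ref{M}),
$$\int_0^{s_j}|M|dr\le8\tau_j\delta_j,\qquad\int_0^{t_j}|\Pi_jM|dr\le(4N+8)2^{-N}\tau_j\delta_j\le\frac CN\tau_j\delta_j .$$
As $\tau_j\le1/200$, we obtain
\begin{equation}\label{circb}
|X_1^\circ|\le24\tau_j\delta_j,\quad|X_2^\circ|\le5\delta_j\ \mbox{ on }[0,s_j],\qquad|X_2^\circ|\ge\delta_j/4\ \mbox{ on }Q_j .
\end{equation}
Moreover $|\Pi_jX_1^\circ(t_j)|\le C\tau_j\delta_j/N$ and $|I_j|=\tau_j/N$. So (\ref{parts}) gives the pathwise bound
\begin{equation}\label{path}
\Big|\int_{I_j}\ip{X_1^\circ}{dM}\Big|\le\frac CNw_j .
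\end{equation}

Put $h=X_1-X_1^\circ$, $g=X_2-X_2^\circ$, $\hat B=X_3-B$ and $\hat S=S(s,X_3)-S(s,B)$. Then $|\hat S|\le|\hat B|$, and
$$dh=(\eta g+a_1)ds,\qquad dg=(\eta h+a_2)ds+\hat S\,dW,\qquad d\hat B=a_3\,ds,$$
with initial values $x_1,x_2,0$. The inequalities of Doob and Gronwall, whose constants are dimension-free, give
\begin{equation}\label{R}
\mathcal R:=\E\sup_{[0,T]}\big(|h|^2+|g|^2+|\hat B|^2\big)\le C(|x|^2+T\mathcal E),\qquad\E\int_0^T|\dot h|^2ds\le C(|x|^2+\mathcal E).
\end{equation}
On $Q_j$ we have $\E[1-\eta(s)^2]\ge v_j$, and $|Q_j|\ge\tau_j/2$. Using $|X_2|^2\ge\frac12|X_2^\circ|^2-|g|^2$ and (\ref{circb}), we find
\begin{equation}\label{loss}
\frac12\E\int_0^T(1-\eta^2)|X_2|^2ds\ge\frac1{128}\mathcal L-\mathcal R .
\end{equation}

{\it Step 4. The estimate of $\Gamma$.} Let $\hat\eta_j=\eta(s_j)-\eta(t_j)$. In the expectation of $\eta(T)$ times a square-integrable stochastic integral over $I_j$, we may replace $\eta(T)$ by $\hat\eta_j$. Furthermore,
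$$|\hat\eta_j|\le2,\qquad\E\hat\eta_j^2\le v_j,\qquad\E|\hat\eta_j|\le v_j,$$
where the last bound comes from $|y-z|\le1-yz$ for $y,z\in[-1,1]$.

Write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4$ according to
$$\ip{X_1}{S(s,X_3)}dW=\ip{X_1^\circ}{dM}+\ip{X_1^\circ}{\hat S}dW+\ip h{\hat S}dW+\ip h{dM}.$$
We use (\ref{path}) for $\Gamma_1$, It\^o's isometry and (\ref{circb}) for $\Gamma_2$, and the Burkholder-Davis-Gundy inequality for $\Gamma_3$. This gives
\begin{equation}\label{G123}
\Gamma_1\le\frac CN\mathcal L,\qquad\Gamma_2\le C\sum_j\tau_j\sqrt{w_jv_j\mathcal R}\le CT(\mathcal L+\mathcal R),\qquad\Gamma_3\le C\mathcal R .
\end{equation}

For $\Gamma_4$ we use (\ref{parts}). Its last term contributes at most
\begin{equation}\label{G4a}
\sum_j2\delta_j\E\Big[|\hat\eta_j|\int_{I_j}|\dot h|ds\Big]\le\frac1{\sqrt N}\Big(\mathcal L+\E\int_0^T|\dot h|^2ds\Big).
\end{equation}
The other term is where the dimension matters. Put
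$$\rho_j=\sqrt\nu\,\tau_j\delta_j,\qquad\omega_j(z)=\frac1{\nu\tau_j}\min\Big\{\rho_jz,\ \frac{z^4}{\rho_j^2}\Big\},\quad z\ge0.$$
From $(z-c)^+\le\min\{z,z^4/c^3\}$ and (\ref{four}), we get
\begin{equation}\label{G4b}
\begin{aligned}
\E\big[|\hat\eta_j|\,|\ip{h(t_j)}{\Delta_j}|\big]&\le\frac{w_jv_j}N+2\E\Big(|\ip{h(t_j)}{\Delta_j}|-\frac{w_j}N\Big)^+\\
&\le\frac{w_jv_j}N+CN^3\,\E\,\omega_j(|h(t_j)|).
\end{aligned}
\end{equation}
Let $\Lambda(s)=\int_0^{s\wedge T}|\dot h|dr$. Since $\omega_j$ is increasing and $\omega_j(2z)\le16\omega_j(z)$,
$$\omega_j(|h(t_j)|)\le16\,\omega_j(\Lambda(s_j))+16\,\omega_j(|x|).$$

We sum the two terms separately. As $\rho_{j+1}\le\rho_j/2$, we have $\sum_j\min\{\rho_jz,z^4/\rho_j^2\}\le4z^2$. Also $\tau_j\ge\beta s_j/2$. Therefore, for $\bar s=2^{-i}T$,
$$\sum_{j:\ \bar s/2<s_j\le\bar s}\omega_j(\Lambda(s_j))\le\frac{16}{\nu\beta}\frac{\Lambda(\bar s)^2}{\bar s}\le\frac{32}{\nu\beta}\int_{\bar s}^{2\bar s}\frac{\Lambda(s)^2}{s^2}ds .$$
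Summing over $i\ge0$ and using Hardy's inequality, we obtain
\begin{equation}\label{G4c}
\sum_j\omega_j(\Lambda(s_j))\le\frac{128}{\nu\beta}\int_0^T|\dot h|^2ds .
\end{equation}
For the second term, note that $\tau_j^{-1}\le C'\rho_j^{-\beta}$. Splitting the sum according to whether $\rho_j\le|x|$ gives
\begin{equation}\label{G4d}
\sum_j\omega_j(|x|)\le C'\sum_j\min\big\{|x|\rho_j^{1-\beta},\ |x|^4\rho_j^{-2-\beta}\big\}\le C'|x|^{2-\beta}.
\end{equation}

{\it Step 5. Choice of the parameters.} Inserting (\ref{R})--(\ref{G4d}) in (\ref{cost}), we get
$$J(0,x;u)\ge\Big(\frac12-\epsilon\Big)\mathcal E+\Big(\frac1{128}-\epsilon\Big)\mathcal L-C'|x|^{2-\beta},\qquad\epsilon=C\Big(\frac1{\sqrt N}+T+\frac{N^3}{\nu\beta}\Big).$$
Fix absolute constants $N$ and $T$, and then $C_1\ge1$, such that $\epsilon\le1/256$ whenever $\nu\beta\ge C_1$. We also take $N$ so large that the factor $C/N$ in (\ref{path}) is at most $1/64$.

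Put $C_0=8NC_1$. Given $n\ge C_0(m+1)^2$, take
$$\beta=\frac{C_0}n,\qquad\nu=\Big\lfloor\frac{n-1}{4N}\Big\rfloor\ge\frac n{8N}.$$
Then $\beta\le(m+1)^{-2}$ and $\nu\beta\ge C_1$. Thus, for every admissible control and $|x|\le1$,
\begin{equation}\label{coer}
J(0,x;u)\ge\frac14\mathcal E+\frac1{256}\mathcal L-C'|x|^{2-\beta}.
\end{equation}
The construction uses $4N\nu+1\le n$ coordinates. The remaining ones carry no noise and do not enter $\sigma$, $f$ or $\phi$. Controlling them only adds to the cost, so they can be ignored.

{\it Step 6. The optimal controls.} Let $x=0$. By (\ref{coer}), $J(0,0;u)\ge0$ for all $u$. The bounds (\ref{circb}) and (\ref{path}) hold for any adapted continuous $\eta$ with $|\eta|\le1$. Solve (\ref{circ}) with $\eta\equiv\pm1$ and put
$$u^\pm=\pm(X_2^\circ,X_1^\circ,0).$$
This control is admissible, and its state is $(X_1^\circ,X_2^\circ,B)$. By (\ref{dTheta}), (\ref{circb}) and (\ref{path}),
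$$\pm\Theta(T)=\int_0^T\big(|X_1^\circ|^2+|X_2^\circ|^2\big)ds\pm\int_0^T\ip{X_1^\circ}{dM}\ge\sum_j\Big(\frac1{32}-\frac1{64}\Big)w_j\ge\frac{w_0}{64}.$$
Hence $\phi(X(T))=\pm\Theta(T)$, and taking expectations gives $J(0,0;u^\pm)=0$. So $V(0,0)=0$ and both controls are optimal. They are distinct, since they give $\Theta(T)$ opposite signs.

Conversely, let $u$ be optimal. Then $\mathcal E=\mathcal L=0$ by (\ref{coer}). So $\E\eta(t_j)^2=1$ for all $j$, and $\eta(0)^2=1$ by continuity. Thus $\eta$ is the constant $1$ or the constant $-1$. By (\ref{R}), $\mathcal R=0$, and therefore $u=u^+$ or $u=u^-$. Since $u^\pm(0)=0$, (\ref{mp}) gives $p(0)=0$. This proves (ii).

Now (\ref{low}) gives $V(0,x)\le C'|x|^2$, and (\ref{coer}) gives $V(0,x)\ge-C'|x|^{2-\beta}$ for $|x|\le1$. This proves (i).

For (iii), fix either control and $s\in[0,T]$. Apply Lemma 3.1 with $\tau=s\wedge T_K$, $v=0$ and $h_0=\rho e$, where $e$ is a coordinate vector or its negative. By (i),
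$$\E[q(\tau)D_\tau(\rho\Psi(\tau)e)]\le o(\rho).$$
The function $D_\tau+C'|\cdot|^2$ is convex and nonnegative, and it vanishes at $0$. So the limit of $D_\tau(\rho\Psi(\tau)e)/\rho$ as $\rho\downarrow0$ exists and is nonnegative. By dominated convergence, it is a.s.\ zero. A convex function whose partial derivatives along a basis exist at a point is differentiable there. Letting $K\to\infty$, we see that $V(s,\cdot)$ is a.s.\ differentiable at $\bar X(s)$ with gradient $P(s)$. This proves (iii).\quad$\Box$

\head{Remark 3.1} The two controls of Theorem 3.2 give distinct solutions of the Hamiltonian system (\ref{state}), (\ref{adj}), (\ref{mp}) with the same initial value $(X,Y,p,q)(0)=(0,0,0,1)$. Thus this system is not determined by its initial data, even among global minimizers. Since $f$ does not depend on $(y,z)$ in the example, this already happens for ordinary expected costs.

\section{Concluding Remarks}

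Under (H1) and (H2), equality in (\ref{incl}) does not single out the optimal control. A pointwise H\"older condition does, and the critical exponent $\alpha_n$ is at distance of order $1/n$ from $1$. In particular, no exponent below $1$ works in all dimensions.

Several questions remain. We have determined only the order of $1-\alpha_n$. Our constant $C_0$ is large, and we do not know the least dimension in which differentiability fails to imply uniqueness. The diffusion coefficient in Theorem 3.2 has any prescribed finite smoothness, at the price of a larger dimension, and we have no example with $C^\infty$ data. Finally, Theorem 3.1 uses that the control acts in every direction, and it does not assert that an optimal control exists.

\end{document}
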